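# The Exact Worst-Case Error of Conditional Mutual Information Estimation with Normalizing Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

The estimator DINE of Duong and Nguyen computes conditional mutual information (CMI) from the likelihoods of fitted normalizing flows. Its guarantee covers models with $c$ parameters of norm at most $K$, whose log-densities are bounded by $M$ and $L$-Lipschitz in the parameter. It asks for about $M^2c/\epsilon^2$ samples. We determine the best possible guarantee under these assumptions, including the leading constant. Suppose the truth is within Kullback–Leibler divergence $\Delta$ of the model. Then the worst-case minimax error at confidence $1-\delta$ is asymptotic to the $(1-\delta)$-quantile of

$$\Big|\,\Delta+\frac{c}{2n}\ln\frac{K^2L^2n}{c}+\frac{M}{2\sqrt n}\,G\,\Big|,\qquad G\sim\mathcal N(0,1),$$

whenever $M\to\infty$ and this quantile tends to zero. The lower bound holds for all estimators, already for scalar monotone flows. A difference of two maximized likelihoods attains it. DINE attains it up to a factor of two, and this factor cannot be reduced. In particular, the optimal sample complexity has order $\frac c\epsilon\ln\frac{KL}\epsilon+\frac{M^2}{\epsilon^2}\ln\frac1\delta$.

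## 1 Introduction

Conditional mutual information quantifies the dependence left between two variables once a third is known. Its estimation underlies many methods for conditional independence testing and feature selection. One family of estimators fits flexible density models and compares the fitted densities. It includes the difference-of-entropies estimator (McAllester and Stratos 2020), DINE (Duong and Nguyen 2023), and later flow-based methods (Butakov et al. 2024; Ni and Lotz 2025).

The main finite-sample result of Duong and Nguyen, their Theorem 2, gives accuracy $\epsilon$ with probability $1-\delta$ once

$$n\ge\frac{72M^2}{\epsilon^2}\Big(c\ln\frac{96KL\sqrt c}{\epsilon}+\ln\frac2\delta\Big).\tag{1}$$

Its proof first selects a model within Kullback–Leibler (KL) divergence $\epsilon/6$ of the truth. For variational estimators, Sreekumar and Goldfeld (2022) prove $n^{-1/2}$ rates on suitable smooth classes. Closest to our upper bounds is Li (2026), who bounds the error of a split-sample transport estimator by two KL risks plus a sub-Gaussian term. Her analysis shows that the bias is of second order in the density error, and gives rates for well-specified Hölder classes. These results leave open how the error of the best estimator must depend on the size of the model.

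There is reason to doubt that likelihoods are the best tool. On $S$ symbols, entropy can be estimated from order $S/\ln S$ samples, whereas maximum likelihood and compression need order $S$ (see Jiao et al. 2017). In the other direction, Balakrishnan, Kennedy and Wasserman (2023) show that first-order estimators of several quadratic functionals are rate-optimal when only the accuracy of a pilot estimate is known. Gu et al. (2026) and Hu and Simchi-Levi (2026) study partially linear models in the worst case over classes with given approximation and stochastic errors. We use the same kind of worst-case criterion. Those works treat other functionals and determine rates rather than constants.

**Present work.** We solve the minimax problem defined by the assumptions behind (1). The main step is a family of flows in which an unknown frequency hides a small perturbation. One version of the perturbation raises the CMI by the model's description length per sample. Another lowers it by the same amount, and the data cannot tell them apart.

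**Contributions.**

- We find the worst-case minimax error up to a factor $1+o(1)$, jointly in sample size, model size, misspecification and confidence (Theorem 2).
- We remove a factor $M^2/\epsilon$ from the term of (1) that grows with $c$, and prove that the resulting bound is optimal (Corollary 1).
- We give a necessary and sufficient condition for uniform consistency with growing models (Corollary 2).
- We show that DINE's three likelihoods can cost twice the optimal error, while two likelihoods attain the optimum (Proposition 1).

## 2 Background

We write $C$ for absolute constants that may change between occurrences. The mean of $f$ under $P$ is $Pf$, and $P_nf$ is its average over an i.i.d. sample $W_i=(X_i,Y_i,Z_i)$, $i\le n$.

### 2.1 Conditional Mutual Information

The variables $X,Y,Z$ lie in unit cubes of arbitrary positive dimensions. The law of $Z$ is arbitrary, and $(X,Y)$ has a conditional density $p(x,y|z)$. The target is

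$$I=I(X,Y|Z)=P\ln\frac{p(x,y|z)}{p(x|z)\,p(y|z)}.$$

Our upper bounds use only that $X$ and $Y$ take values in sets of unit volume. They also allow $Z$ to be absent.

### 2.2 Models and Conditional Diffeomorphisms

**Definition 1** (Regular model). A family $\{p_\theta(x,y|z)\}_{\theta\in\Theta}$ is *regular* with constants $(c,K,L,M)$ if $\Theta$ is a compact subset of the Euclidean ball $\{\|\theta\|\le K\}\subset\mathbb R^c$ and, pointwise,

$$|\ln p_\theta|\le M,\qquad|\ln p_\theta-\ln p_{\theta'}|\le L\|\theta-\theta'\|.$$

It is a *flow model* if, for each $\theta$, there are maps $\tau_X(x;z)$ and $\tau_Y(y;z)$ whose outputs have a joint law, the *base*, that does not depend on $z$. The maps must be differentiable, and diffeomorphisms for each fixed $z$.

These are the assumptions used for (1). Rescaling other compact supports to unit volume preserves $I$ and at most doubles $M$. Throughout, $M\ge1$, $KL\ge1$ and $0<\delta\le1/4$.

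## 3 The Likelihood Estimators

### 3.1 CMI Approximation

**Definition 2** (Approximable laws). Given a model, $\mathcal P_\Delta$ is the set of laws $P$ for which some $\theta_0\in\Theta$ satisfies

$$P\ln\frac{p(x,y|z)}{p_{\theta_0}(x,y|z)}\le\Delta.$$

The true density may vanish or be unbounded.

For $u\in\{XY,\ X,\ Y,\ Y|X\}$, let $\ell^u_\theta$ be the logarithm of $p_\theta(x,y|z)$, $p_\theta(x|z)$, $p_\theta(y|z)$ or $p_\theta(y|x,z)$, respectively. Each is bounded by $2M$ and is $2L$-Lipschitz in $\theta$. Let $\ell^u$ be the true counterpart. The chain rule for KL divergence gives

$$\Delta_u:=P(\ell^u-\ell^u_{\theta_0})\in[0,\Delta].$$

The information density of the approximating member is

$$\imath=\ell^{XY}_{\theta_0}-\ell^X_{\theta_0}-\ell^Y_{\theta_0}=\ell^{Y|X}_{\theta_0}-\ell^Y_{\theta_0},\qquad|\imath|\le3M.$$

### 3.2 CMI Estimation

**Definition 3** (Estimators). With $\hat\ell^u=\max_\theta P_n\ell^u_\theta$, set

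$$I_n=\hat\ell^{XY}-\hat\ell^X-\hat\ell^Y,\qquad J_n=\hat\ell^{Y|X}-\hat\ell^Y.$$

Here $I_n$ is general DINE, in the form analysed in the proofs of Duong and Nguyen. The estimator $J_n$ is a conditional, in-sample difference of entropies. Neither splits the sample or needs to know $\Delta$ or $\delta$.

Writing $D_u=\hat\ell^u-P_n\ell^u_{\theta_0}-\Delta_u$, we have

$$\begin{aligned}J_n-I&=(P_n-P)\imath+D_{Y|X}-D_Y,\\ I_n-I&=(P_n-P)\imath+D_{XY}-D_X-D_Y.\end{aligned}\tag{2}$$

## 4 Theoretical Properties

We first control the terms of (2), then deduce consistency, and finally identify the optimal error. All results of this section are proved in the Supplementary Material. In Sections 4.1 and 4.2, the model is regular and $P\in\mathcal P_\Delta$. Put

$$\rho=\frac cn\Big(\ln\big(1+4KL\sqrt{n/c}\big)+C_0\Big),$$

where $C_0\ge1$ is a sufficiently large absolute constant.

### 4.1 Variance

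**Lemma 1** (Variance of the information density). The variance $V=\operatorname{Var}_P(\imath)$ satisfies

$$\sqrt V\le M/2+\sqrt{6M(\Delta+\ln3)},\qquad V\le15M(I+2\Delta).$$

**Lemma 2** (Fitting error). For each $u$:

1. $D_u\ge-\Delta$ always, and $\mathbb ED_u\le\rho$.
2. For $y>0$, with probability at least $1-2e^{-y}$, we have $D_u\le\rho+C\big(\sqrt{M\Delta y/n}+My/n\big)$.
3. $\operatorname{Var}D_u\le C(M\Delta+M^2\sqrt\rho)/n$.

### 4.2 Consistency

**Theorem 1** (Finite-sample error). Let $t'=\ln(10/\delta)$ and

$$e_n=\sqrt{2Vt'/n}+C\big(\sqrt{M\Delta t'/n}+Mt'/n\big).$$

With probability at least $1-\delta$,

$$|J_n-I|\le\Delta+\rho+e_n,\qquad|I_n-I|\le2(\Delta+\rho)+e_n.$$

Since $V\le9M^2$, both estimators are uniformly consistent for models that vary with $n$, provided

$$\Delta+\frac{c\ln(eKL)}n+\frac{M^2}n\longrightarrow0.\tag{3}$$

### 4.3 Sample Complexity

For $n\ge3c$, define

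$$R=\frac c{2n}\ln\frac{K^2L^2n}c,\qquad B=\Delta+R,\qquad\sigma=\frac M{2\sqrt n}.$$

Let $q$ solve $\Pr(|B+\sigma G|>q)=\delta$, where $G$ is standard normal.

**Theorem 2** (Exact minimax error). For every $\kappa\in(0,1)$ there is $\kappa'>0$, depending only on $\kappa$, such that the following holds whenever $M\ge1/\kappa'$ and $q\le\kappa'$.

**(a)** For every regular model and every $P\in\mathcal P_\Delta$,

$$P^n\big(|J_n-I|>(1+\kappa)q\big)\le\delta,\qquad P^n\big(|I_n-I|>2(1+\kappa)q\big)\le\delta.$$

**(b)** There is a regular flow model, with $\Theta$ the whole ball, such that every estimator $\hat I$ satisfies

$$P^n\big(|\hat I-I|>(1-\kappa)q\big)>\delta\quad\text{for some }P\in\mathcal P_\Delta.$$

The estimator in (b) may depend on the model and on all constants. The quantity $nR$ is the familiar leading term in the log-loss regret bound for Lipschitz parametric classes (Cesa-Bianchi and Lugosi 2001). Thus, in the worst case, estimating this one number costs the full regret of the model. Folded normal quantiles such as $q$ also govern inference on linear functionals under bounded bias (Donoho 1994).

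**Corollary 1** (Optimal sample complexity). There are absolute constants $M_0,\epsilon_0>0$ with the following property. Let $M\ge M_0$, $\epsilon\le\epsilon_0$ and $\Delta\le\epsilon/3$, and put

$$n_0=\frac c\epsilon\ln\frac{KL}\epsilon+\frac{M^2}{\epsilon^2}\ln\frac1\delta.$$

If $n\ge Cn_0$, both estimators have error at most $\epsilon$ with probability at least $1-\delta$, for all regular models and all $P\in\mathcal P_\Delta$. If $n\le n_0/C$, there is a regular flow model for which no estimator has this guarantee, even on $\mathcal P_0$.

**Corollary 2** (Consistency threshold). Let the constants vary with $n$, with $M\ge M_0$. Estimation that is consistent uniformly over regular models and $\mathcal P_\Delta$ is possible if and only if (3) holds.

**Proposition 1** (The factor two). Consider a sequence with $\Delta=0$, $M\to\infty$, $q\to0$ and $R/q\to1$. For every $\kappa>0$ there are regular flow models and laws $P\in\mathcal P_0$ with

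$$P^n\big(|I_n-I|\ge(2-\kappa)q\big)\to1.$$

## 5 Application in Conditional Independence Testing

Near conditional independence, the $\epsilon^{-2}$ term disappears. Theorem 1, the second bound of Lemma 1 and the AM–GM inequality give, with probability at least $1-\delta$,

$$|I_n-I|\le(I+\Delta)/4+2(\Delta+\rho)+CMt'/n.$$

Let $\epsilon\le1/2$, $\Delta\le\epsilon/20$ and $n\ge C\epsilon^{-1}\big(c\ln(KL/\epsilon)+M\ln(1/\delta)\big)$. The right side is then at most $I/4+\epsilon/5$. Rejecting when $I_n>\epsilon/2$ therefore has level $\delta$, and power at least $1-\delta$ against $I\ge\epsilon$.

## 6 Conclusion

Under the assumptions introduced for DINE, the best worst-case guarantee is that of a normal error with bias $\Delta+R$ and standard deviation $M/(2\sqrt n)$. Two maximized likelihoods achieve it.

The exact constant is established for large $M$ and small error. The hard model depends on $n$ and has an oscillating base density, so a particular architecture may permit smaller errors. Like (1), our upper bounds assume exact maximization. They do not concern the covariance-based variant DINE-Gaussian.

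## References

- Balakrishnan, S., Kennedy, E., and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.
- Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.
- Butakov, I., Tolmachev, A., Malanchuk, S., Neopryatnaya, A., and Frolov, A. (2024). Mutual information estimation via normalizing flows. arXiv:2403.02187.
- Cesa-Bianchi, N., and Lugosi, G. (2001). Worst-case bounds for the logarithmic loss of predictors. *Machine Learning* 43.
- Donoho, D. (1994). Statistical estimation and optimal recovery. *Annals of Statistics* 22.
- Duong, B., and Nguyen, T. (2023). Diffeomorphic information neural estimation. *AAAI*. arXiv:2211.10856.
- Gu, Y., Yin, Q., Cai, T., and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.
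- Han, T. S., and Verdú, S. (1993). Approximation theory of output statistics. *IEEE Transactions on Information Theory* 39.
- Hu, H., and Simchi-Levi, D. (2026). Sharp structure-agnostic minimax risk for partial linear models. arXiv:2609.07997.
- Jiao, J., Han, Y., Fischer-Hwang, I., and Weissman, T. (2017). Estimating the fundamental limits is easier than achieving the fundamental limits. arXiv:1707.01203.
- Li, F. (2026). Mutual information estimation via triangular transport maps: finite sample guarantees and sample allocation. arXiv:2611.00471.
- Li, J. Q. (1999). *Estimation of Mixture Models*. PhD thesis, Yale University.
- McAllester, D., and Stratos, K. (2020). Formal limitations on the measurement of mutual information. *AISTATS*.
- McGill, W. (1954). Multivariate information transmission. *Psychometrika* 19.
- Ni, H., and Lotz, M. (2025). A neural difference-of-entropies estimator for mutual information. arXiv:2502.13085.
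- Opper, M., and Haussler, D. (1999). Worst case prediction over sequences under log loss. In *The Mathematics of Information Coding, Extraction and Distribution*. Springer.
- Sreekumar, S., and Goldfeld, Z. (2022). Neural estimation of statistical divergences. *JMLR* 23.
- Wyner, A. (1975). The common information of two dependent random variables. *IEEE Transactions on Information Theory* 21.

# Supplementary Material

We use the textbook inequalities of Hoeffding, Bernstein, Efron–Stein and Dudley, the bounded-differences inequality, and the variational formula for KL divergence (Boucheron, Lugosi and Massart 2013). Bernstein's inequality is used in this form: if $|g|\le b$, then

$$(P_n-P)g\le\sqrt{2y\operatorname{Var}(g)/n}+by/n$$

with probability at least $1-e^{-y}$.

## A. Two Preliminary Bounds

The first bound follows the covering and change-of-measure method of Opper and Haussler (1999) and Cesa-Bianchi and Lugosi (2001).

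**Lemma 3.** Let $g_\theta$, $\theta\in\Theta$, be bounded functions, $2L$-Lipschitz in $\theta$, with $Pe^{g_\theta}\le1$. Then $\mathbb E\exp(n\max_\theta P_ng_\theta)\le e^{n\rho}$.

*Proof.* Put $\eta=\sqrt{c/n}/(2L)$. Cover $\Theta$ by at most $(1+2K/\eta)^c$ closed balls of radius $\eta$ with centres in $\Theta$. Fix one ball, with centre $\theta'$, and set

$$m=Pe^{g_{\theta'}},\qquad dQ=e^{g_{\theta'}}dP/m,\qquad f_\theta=g_\theta-g_{\theta'}.$$

Since $Qe^{f_\theta}\le1/m$, Jensen's inequality gives $Qf_\theta\le-\ln m$. With maxima taken over this ball,

$$\mathbb E_Pe^{\max\sum_ig_\theta(W_i)}=\mathbb E_Qe^{\max\sum_i(f_\theta(W_i)+\ln m)}\le\mathbb E_Qe^T,$$

where $T=\max\sum_i(f_\theta(W_i)-Qf_\theta)$.

The process defining $T$ vanishes at $\theta'$. It has sub-Gaussian increments for the metric $2L\sqrt n\|\cdot\|$. Dudley's bound gives $\mathbb E_QT\le CL\eta\sqrt{nc}\le Cc$. Changing one observation moves $T$ by at most $2\sqrt{c/n}$, so $\ln\mathbb E_Qe^T\le\mathbb E_QT+c/2$. Summing over the balls proves the claim. ∎

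**Lemma 4.** Suppose $|g|\le b$ and $g=\pm h_1\pm\dots\pm h_k$, where each $h_j$ is integrable and $Pe^{-h_j}\le1$. Then $Pg^2\le k(2+b)\sum_jPh_j$.

*Proof.* The function $e^{-x}-1+x$ is at least $x^2/2$ for $x\le0$. For $x\ge0$ it is increasing and at least $x^2/(2+x)$. Hence

$$\min(x^2,b^2)\le(2+b)(e^{-x}-1+x).$$

Now use $g^2\le k\sum_j\min(h_j^2,b^2)$ and take expectations. ∎

## B. Proofs of the Variance Bounds

**Proof of Lemma 1.** Let $P_0$ have the true law of $Z$ and conditional density $p_{\theta_0}$. Let $d\le3M$ be the distance from $\imath$ to $[0,M]$. Because $p_{\theta_0}\le e^M$,

$$e^{d/2}\le1+e^{-\imath/2}+\big(p_{\theta_0}(x|z)p_{\theta_0}(y|z)\big)^{-1/2}.$$

Each of $e^{-\imath}$, $1/p_{\theta_0}(x|z)$ and $1/p_{\theta_0}(y|z)$ has $P_0$-mean one. Cauchy–Schwarz gives $P_0e^{d/2}\le3$. The variational formula then gives $Pd\le2(\Delta+\ln3)$, so $Pd^2\le6M(\Delta+\ln3)$. The projection of $\imath$ onto $[0,M]$ has standard deviation at most $M/2$. This proves the first bound.

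For the second, apply Lemma 4 to

$$\imath=(\ell^{Y|X}-\ell^Y)-(\ell^{Y|X}-\ell^{Y|X}_{\theta_0})+(\ell^Y-\ell^Y_{\theta_0}).$$

The three brackets have means $I$, $\Delta_{Y|X}$ and $\Delta_Y$. ∎

**Proof of Lemma 2.** Drop the superscript $u$. To avoid assumptions on the true density, we use the reverse information projection (Li 1999).

Choose a probability measure $\nu$ on $\Theta$ maximizing $P\bar\ell$, where $\bar\ell=\ln\int e^{\ell_\theta}d\nu(\theta)$. It exists by weak compactness and dominated convergence. Differentiating towards a point mass gives $Pe^{\ell_\theta-\bar\ell}\le1$ for every $\theta$.

Put $h=\bar\ell-\ell_{\theta_0}$. Then $|h|\le4M$ and $Pe^{-h}\le1$. Also $Ph\le\Delta_u$, because $e^{\bar\ell}$ is a conditional density. Lemma 4 gives $Ph^2\le6M\Delta$. Finally,

$$D_u=\max_\theta P_n(\ell_\theta-\bar\ell)+(P_nh-\Delta_u).$$

By Lemma 3, the first term has mean at most $\rho$. It exceeds $\rho+y/n$ with probability at most $e^{-y}$. Bernstein's inequality controls the second term. Since $\hat\ell\ge P_n\ell_{\theta_0}$ gives $D_u\ge-\Delta$, parts 1 and 2 follow.

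For part 3, put $f_\theta=\ell_\theta-\ell_{\theta_0}$, and let $\hat\theta$ maximize $P_nf_\theta$. Replacing $W_i$ by an independent copy $W_i'$ lowers $D_u$ by at most $(f_{\hat\theta}(W_i)-f_{\hat\theta}(W_i'))/n$. The Efron–Stein inequality yields

$$\operatorname{Var}D_u\le\frac2n\mathbb E\big[P_nf_{\hat\theta}^2+Pf_{\hat\theta}^2\big].$$

Hoeffding's maximal inequality on the net of Lemma 3, with $|f_\theta|\le4M$, gives

$$\mathbb E\max_\theta|(P_n-P)f_\theta^k|\le CM^k\sqrt\rho\qquad(k=1,2).$$

Lemma 4 applied to $f_\theta=(\ell-\ell_{\theta_0})-(\ell-\ell_\theta)$ gives $Pf_\theta^2\le12M(2\Delta-Pf_\theta)$. Moreover, $-Pf_{\hat\theta}\le(P_n-P)f_{\hat\theta}$. Both expectations in the variance bound are therefore at most $C(M\Delta+M^2\sqrt\rho)$. ∎

## C. Proofs of the Upper Bounds

**Proof of Theorem 1.** Apply Lemma 2(2) to all four components, and Bernstein's inequality to $\pm\imath$, each with $y=t'$. The failure probabilities sum to at most $10e^{-t'}=\delta$. Substitute these bounds and $D_u\ge-\Delta$ into (2). ∎

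**Reduction to sequences.** Put $t=\ln(1/\delta)$, and let $G_\delta$ be the upper $\delta$-quantile of $G$. Then

$$B+\sigma G_\delta\le q\le B+\sigma G_{\delta/2}.$$

Since $\delta\le1/4$, we have $G_\delta>0.67$, and normal tail bounds give

$$q\asymp B+\sigma\sqrt t,\qquad q=B+\sigma\sqrt{2t}+O(\sigma).\tag{4}$$

If either part of Theorem 2 fails for some $\kappa$, it fails along a sequence with $M\to\infty$ and $q\to0$. Along such a sequence, $\Delta$, $R$, $c/n$ and $t/n$ tend to zero. Also $\Lambda:=nR/c\to\infty$, so $\rho=(1+o(1))R$. After passing to a subsequence, one of two cases holds.

- **Case A:** $q/\sigma\to\infty$. Then $q\sim B+\sigma\sqrt{2t}$.
- **Case B:** $q/\sigma\to q_\infty<\infty$ and $B/\sigma\to B_\infty<q_\infty$. With $\Gamma(x)=\Pr(|B_\infty+G|\le x)$, we have $1-\delta\to\Gamma(q_\infty)$.

**Proof of Theorem 2(a).** Lemma 1 gives $\sqrt V\le(1+o(1))M/2$. Hence $e_n\le(1+o(1))\sigma\sqrt{2t'}$. In Case A, this gives $\Delta+\rho+e_n\le(1+o(1))q$, and Theorem 1 contradicts the assumed failure.

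In Case B, Lemma 2(3) shows that $(D_u-\mathbb ED_u)/\sigma\to0$ in probability. Also $\mathbb ED_u\in[-\Delta,\rho]$. The variables $\imath/M$ are uniformly bounded, so the central limit theorem for triangular arrays applies to (2).

Along a further subsequence, each of $(J_n-I)/\sigma$ and $(I_n-I)/(2\sigma)$ therefore converges in law to a variable $b+sG$ with $|b|\le B_\infty$ and $0\le s\le1$. For $x>B_\infty$,

$$\Pr(|b+sG|\le x)\ge\Pr(|b+G|\le x)\ge\Gamma(x).$$

At $x=(1+\kappa)q_\infty$, this strictly exceeds $\Gamma(q_\infty)=\lim(1-\delta)$. We again have a contradiction. ∎

## D. Construction of the Hard Flows

We need a version of soft covering (Wyner 1975; Han and Verdú 1993). Let $\mathbb T=\mathbb R/\mathbb Z$, and for $0\le a\le1/2$ define

$$\psi(a)=\int_{\mathbb T}(1+a\cos2\pi\gamma)\ln(1+a\cos2\pi\gamma)\,d\gamma.$$

The power series of $(1+x)\ln(1+x)$ gives $a^2/4\le\psi(a)\le a^2/4+a^4/4$.

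**Lemma 5** (Hidden frequency). Let $(\gamma_i,Z_i)$ be i.i.d. uniform on $\mathbb T\times[0,1]$, and put

$$\Xi_j=\prod_{i=1}^n\big(1+a\cos2\pi(\gamma_i-jZ_i)\big).$$

If $\lambda>0$ and $\ln N\ge n\psi(a)+2a\sqrt{2n\lambda}+2\lambda$, then $\mathbb E\big|N^{-1}\sum_{j=1}^N\Xi_j-1\big|\le3e^{-\lambda}$.

*Proof.* For $j\ne j'$, the pair $(\gamma_i-jZ_i,\gamma_i-j'Z_i)$ is uniform on $\mathbb T^2$. Thus the $\Xi_j$ are pairwise independent and have mean one.

Put $y=n\psi(a)+2a\sqrt{2n\lambda}$. Under the law with density $\Xi_j$, the variable $\ln\Xi_j$ is a sum of independent terms in $[-2a,2a]$, each with mean $\psi(a)$. Hoeffding's inequality gives $\mathbb E[\Xi_j;\Xi_j>e^y]\le e^{-\lambda}$.

The average of the truncated variables $\Xi_j\mathbf 1\{\Xi_j\le e^y\}$ has variance at most $e^y/N\le e^{-2\lambda}$. It contributes at most $e^{-\lambda}$ to the mean absolute deviation. The discarded parts contribute at most $2e^{-\lambda}$. ∎

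**Lemma 6** (Hard models). Consider a sequence with $M\to\infty$ and $q\to0$. Let $\mathcal V\subset[-\bar v,\bar v]$ have $H$ elements, where $1\le H\le n$, $0<\bar v=O(q/M)$ and $H\bar v\to0$.

Eventually there exist a regular flow model on the whole ball, a number $I_0$, laws $Q_v$ for $|v|\le1/2$, and finite families $\mathcal F_{s,v}\subset\mathcal P_\Delta$ for $s=\pm1$ and $v\in\mathcal V$, such that:

1. $dQ_v/dQ_0=1+v\xi$, where $\xi$ is a fair random sign under $Q_0$.
2. Uniformly over $s$, $v$ and $\mathcal F_{s,v}$, we have $I=I_0+sB+Mv/2+o(q)$.
3. The average of $P^n$ over $\mathcal F_{s,v}$ is within total variation $2\delta/n$ of $Q_v^n$.

*Proof.* We take $X,Y,Z$ scalar. Higher dimensions follow by appending independent uniform coordinates, on which the flows act as the identity.

**Step 1: densities on the torus.** Put $w=e^{1-M}$, and let $k_+$ be the uniform density on $[0,w)$. Let $k_-$ spread mass $1-1/M$ uniformly on $[w,1/M)$ and mass $1/M$ uniformly on $[1/M,1)$. Define

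$$r_v=\tfrac{1+v}2k_++\tfrac{1-v}2k_-=r_0(1+v\xi),$$

where $\xi=1$ on $[0,w)$ and $\xi=-1$ elsewhere. For large $M$ and $|v|\le1/2$, we have $|\ln r_v|\le M-1$. Since the two supports are disjoint,

$$\int r_v\ln r_v=I_0+\frac v2\big(M+O(\ln M)\big),\qquad I_0:=\int r_0\ln r_0.\tag{5}$$

Let $\hat r_v(m)=\int r_v(x)e^{2\pi\mathrm imx}dx$. Take $m_{-1}=1$, so that $|\hat r_v(m_{-1})|=1-O(1/M)$. By the Riemann–Lebesgue lemma for $k_\pm$, choose a positive integer $m_{+1}$ with $|\hat r_v(m_{+1})|\le1/M$ for all $v$.

For complex $A$ with $|A|\le1/2$, define on $\mathbb T^2$

$$F^A_{s,v}(\alpha,\beta)=r_v(\beta-\alpha)\Big(1+\operatorname{Re}\big[Ae^{2\pi\mathrm im_s(\alpha+\beta)}\big]\Big).$$

Under $F^0_v:=r_v(\beta-\alpha)$, the angle $\gamma=m_s(\alpha+\beta)$ is uniform and independent of $\beta-\alpha$. So $F^A_{s,v}$ is a density, with negative entropy $\int r_v\ln r_v+\psi(|A|)$. Its marginals are

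$$1+\operatorname{Re}\big[A\hat r_v(m_s)e^{4\pi\mathrm im_s\alpha}\big],\qquad1+\operatorname{Re}\big[A\overline{\hat r_v(m_s)}e^{4\pi\mathrm im_s\beta}\big].$$

Its mutual information is therefore

$$\int r_v\ln r_v+\psi(|A|)-2\psi\big(|A||\hat r_v(m_s)|\big)=\int r_v\ln r_v+\big(s+o(1)\big)\frac{|A|^2}4,\tag{6}$$

uniformly as $A\to0$ and $M\to\infty$. For $s=+1$, the perturbation is almost invisible in each marginal. For $s=-1$, it is almost fully visible in both. These are the two signs of interaction information (McGill 1954).

**Step 2: from rotations to monotone flows.** The map

$$g(x)=\ln\frac{e^x-1}{e-e^x}$$

is an increasing bijection from $(0,1)$ to $\mathbb R$. It sends the uniform law to the density $f(y)=S(y+1)-S(y)$, where $S$ is the logistic function. Telescoping gives $\sum_{k\in\mathbb Z}f(y+k)=1$. Also $|f'|\le f$, because $|S''|\le S'$.

Define

$$\tau_h(x)=g^{-1}(g(x)-h)=\ln\frac{e-e^x+e^{1-h}(e^x-1)}{e-e^x+e^{-h}(e^x-1)}.$$

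This is smooth in $(x,h)$ and is an increasing diffeomorphism of $[0,1]$. Its derivative is $f(g(x)-h)/f(g(x))$. Hence $\ln\tau_h'$ is $1$-Lipschitz in $h$ and vanishes at $h=0$.

For a positive integer $\Omega$, put $\alpha(x)=\Omega g(x)\bmod1$, with arbitrary values at the endpoints. On $(0,1)$ we have $\alpha(\tau_hx)=\alpha(x)-\Omega h$. The telescoping identity shows that $\alpha(X)$ is uniform when $X$ is uniform. The same is then true when $X$ has density $\tau_h'$.

Lift a density $F$ on $\mathbb T^2$ to the square by

$$\mathcal L_hF(x,y)=F(\alpha(x),\alpha(y))\,\tau_h'(x)\tau_h'(y).$$

This is a density under which the two angles have law $F$. Its marginals are the corresponding lifts of the marginals of $F$. Thus $\mathcal L_h$ preserves mutual information. For a common $h$, it also preserves KL divergence.

Under $Q_v$, let $Z$ be uniform and independent of $(X,Y)\sim\mathcal L_0F^0_v$. Property 1 follows, with $\xi$ evaluated at $\alpha(y)-\alpha(x)$.

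**Step 3: amplitudes and the number of frequencies.** Put $\lambda=t+\ln n$, recall $\Lambda=nR/c$, and set

$$\zeta=\frac cn\ln(24\sqrt\Lambda)+4R^2+4\sqrt{\frac{2R\lambda}n}+\frac{2\lambda+\ln(4H)}n+\bar v^2.$$

By (4), $\lambda/n=o(q)$. Together with $\Lambda\to\infty$ and $R\le q\to0$, this gives $\zeta=o(q)$. Choose

$$a=2\sqrt{(R-\zeta)_+},\qquad a'=2\sqrt{\Delta(1-4\sqrt B)}.$$

Then

$$a+a'\le4\sqrt B\to0,\qquad(a^2+a'^2)/4=B+o(q).\tag{7}$$

We choose $N\ge1$ so that the conclusion of Lemma 5 holds and

$$2HN\le\Big(\frac{KL}{8(a+\bar v)}\Big)^c.\tag{8}$$

If $a=0$, take $N=1$. Then $\Xi_1=1$, and (8) follows from $KL\ge1$ and $H\bar v\to0$.

If $a>0$, then $\bar v<\sqrt R$, so $8(a+\bar v)\le24\sqrt R$. Take

$$N=\Big\lfloor\frac1{2H}\Big(\frac{KL}{24\sqrt R}\Big)^c\Big\rfloor.$$

This satisfies (8). Since $KL/\sqrt R=e^\Lambda/\sqrt\Lambda$ and $R>\zeta$, we have $N\ge1$ and

$$\ln N\ge nR-c\ln(24\sqrt\Lambda)-\ln(4H)\ge n\psi(a)+2a\sqrt{2n\lambda}+2\lambda.$$

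The last inequality uses $\psi(a)\le R-\zeta+4R^2$ and $a\le2\sqrt R$. So Lemma 5 applies.

**Step 4: the model.** Put $\eta=4(a+\bar v)/L$. By volume comparison, the ball $\Theta$ of radius $K$ contains at least $(K/(2\eta))^c$ points at mutual distances greater than $2\eta$. By (8), we can choose such points $\theta_{s,v,j}$ for all $s=\pm1$, $v\in\mathcal V$ and $1\le j\le N$. Their closed $\eta$-balls are disjoint.

Choose a Lipschitz function $\omega$ on $\Theta$ that equals $j/(2m_s)$ on the ball around $\theta_{s,v,j}$. Put $h_\theta(z)=\omega(\theta)z/\Omega$. On that ball, write $\chi=1-\|\theta-\theta_{s,v,j}\|/\eta$ and use the base $\mathcal L_0F^{\chi a}_{s,\chi v}$. Outside all these balls, use the base $\mathcal L_0F^0_0$. For every $\theta$, apply the flow $\tau_{h_\theta(z)}$ to both variables.

The flow rotates both angles by $-\omega(\theta)z$ and leaves their difference unchanged. On the ball around $\theta_{s,v,j}$, the resulting density is therefore

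$$p_\theta(\cdot,\cdot|z)=\mathcal L_{h_\theta(z)}F_{s,\chi v}^{\chi a\exp(-2\pi\mathrm ijz)}.$$

With $r_0$, $\xi$ and $\gamma$ evaluated at the angles of $(x,y)$, its logarithm is

$$\ln r_0+\ln(1+\chi v\xi)+\ln\big(1+\chi a\cos2\pi(\gamma-jz)\big)+\ln\tau'_{h_\theta(z)}(x)+\ln\tau'_{h_\theta(z)}(y).$$

Outside the balls, the same formula holds with $\chi=0$.

The sum of the second and third terms is continuous in $\theta$, with Lipschitz constant at most $2(a+\bar v)/\eta=L/2$. Choose $\Omega$ so large that the two Jacobian terms together are $L/2$-Lipschitz and

$$|h_\theta(z)|\le e^{-\lambda}/(8n).\tag{9}$$

Then $|\ln p_\theta|\le M-1+2a+2|h_\theta(z)|\le M$ eventually. The model is regular.

**Step 5: the true laws.** Let $N'$ be a large integer, chosen below. The family $\mathcal F_{s,v}$ is indexed by $1\le j\le N$ and $N<k\le N+N'$. Its members have uniform $Z$ and conditional density

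$$\mathcal L_{h_\theta(z)}F^{A(z)}_{s,v},\qquad\theta=\theta_{s,v,j},\qquad A(z)=ae^{-2\pi\mathrm ijz}+a'e^{-2\pi\mathrm ikz}.$$

For $x,y\ge b>0$, Taylor's theorem gives $x\ln(x/y)-x+y\le(x-y)^2/(2b)$. The divergence of this law from $p_\theta$ is thus at most

$$\frac{a'^2}{4(1-a-a')}\le\Delta.$$

So $\mathcal F_{s,v}\subset\mathcal P_\Delta$. Since $j\ne k$, we have $\mathbb E|A(Z)|^2=a^2+a'^2$. Equations (5)–(7) now give property 2.

For property 3, first replace $\mathcal L_{h_\theta(z)}$ by $\mathcal L_0$. By (9), this changes each $n$-sample law by at most $e^{-\lambda}/4$ in total variation. Its likelihood ratio to $Q_v^n$ becomes

$$\prod_{i=1}^n\big(1+a\cos2\pi(\gamma_i-jZ_i)+a'\cos2\pi(\gamma_i-kZ_i)\big).$$

Under $Q_v^n$, the pairs $(\gamma_i,Z_i)$ are as in Lemma 5. Almost surely $1,Z_1,\dots,Z_n$ are rationally independent. By Weyl's theorem, the sequence $(kZ_1,\dots,kZ_n)_k$ is then equidistributed in $\mathbb T^n$.

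The average of the product over $k$ therefore tends to $\Xi_j$ as $N'\to\infty$. By bounded convergence, it does so in $L^1$. Choose $N'$ so that this step costs at most $e^{-\lambda}/4$ in total variation. Averaging over $j$ costs at most $\frac32e^{-\lambda}$, by Step 3. The total is $2e^{-\lambda}=2\delta/n$. ∎

## E. Proofs of the Lower Bounds and Sample Complexity

**Proof of Theorem 2(b).** Suppose that, along a sequence as in Section C, every regular flow model on the whole ball admits an estimator with error at most $(1-\kappa)q$ at confidence $1-\delta$ on $\mathcal P_\Delta$. For any admissible choice of $\mathcal V$, Lemma 6 eventually gives an estimator with

$$Q_v^n\Big(|\hat I-I_0-sB-Mv/2|\le(1-\kappa/2)q\Big)\ge1-\delta-2\delta/n\tag{10}$$

for all $s=\pm1$ and $v\in\mathcal V$. Put $U=n^{-1/2}\sum_i\xi_i$. By property 1,

$$\frac{dQ_v^n}{dQ_0^n}=(1-v^2)^{n/2}\exp\big(\sqrt n\,U\operatorname{artanh}v\big).\tag{11}$$

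*Case A.* Pass to a subsequence on which $t$ is bounded or tends to infinity. In the first case set $v=0$. In the second set $v=(1-\kappa/4)\sqrt{2t/n}$. Take $\mathcal V=\{v,-v\}$ and $\bar v=\sqrt{2t/n}$, which is admissible by (4).

In both cases $B+Mv/2>(1-\kappa/2)q$ eventually. The events in (10) for $(+1,v)$ and $(-1,-v)$ are then disjoint. It follows that

$$\int\min(dQ_v^n,dQ_{-v}^n)\le2\delta+4\delta/n\le3\delta.$$

By (11), Jensen's inequality and $\mathbb E_{Q_0^n}|U|\le1$, the same integral is at least

$$(1-v^2)^{n/2}\exp(-\sqrt n\operatorname{artanh}v).$$

In the first case this equals $1$. In the second it equals $\exp\big(-((1-\kappa/4)^2+o(1))t\big)$. Both eventually exceed $3\delta$, a contradiction.

*Case B.* Fix $x$ with $\max\{B_\infty,(1-\kappa/2)q_\infty\}<x<q_\infty$. Then fix $\bar\mu$ so large that

$$(1+\bar\mu^{-1/2})\Gamma(x)+1/\bar\mu<\Gamma(q_\infty).\tag{12}$$

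Put $v(\mu)=\tanh(\mu/\sqrt n)$. Let $\mathcal V$ be the image of $\lceil n^{1/4}\rceil$ equally spaced points spanning $[-\bar\mu,\bar\mu]$. This is admissible with $\bar v=\bar\mu/\sqrt n$.

Write $T=(\hat I-I_0)/\sigma$. Uniformly on this interval, $Mv(\mu)/(2\sigma)=\mu+o(1)$. By Pinsker's inequality, rounding $\mu$ to the grid changes $Q^n_{v(\mu)}$ by $o(1)$ in total variation. Thus (10) implies

$$Q^n_{v(\mu)}\big(|T-\mu-sB_\infty|\le x\big)\ge\Gamma(q_\infty)-o(1),\tag{13}$$

uniformly over $s=\pm1$ and $|\mu|\le\bar\mu$.

We bound the average of the left side over uniform $s$ and $\mu$. Let $\varphi$ be the standard normal density. The ratio (11) equals $(1+o(1))\varphi(\mu-U)/\varphi(U)$, uniformly. Also, for all real $T$ and $U$,

$$\frac12\sum_s\int_{\mathbb R}\varphi(\mu-U)\,\mathbf 1\{|T-\mu-sB_\infty|\le x\}\,d\mu\le\Gamma(x).\tag{14}$$

Indeed, the left side is the mass of an interval of length $2x$ under the even density $f(y)=\frac12[\varphi(y-B_\infty)+\varphi(y+B_\infty)]$. As a function of its centre $b\ge0$, this mass has derivative $f(x+b)-f(x-b)$. The derivative is nonpositive because $x\ge B_\infty$. The maximum is therefore at $b=0$, where it equals $\Gamma(x)$.

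Under each $Q^n_{v(\mu)}$, Chebyshev's inequality gives $\Pr(|U|>\bar\mu+\sqrt{\bar\mu})\le1/\bar\mu$. By (14), the average of the left side of (13) is at most

$$\frac1{\bar\mu}+(1+o(1))\frac{\Gamma(x)}{2\bar\mu}\,\mathbb E_{Q_0^n}\frac{\mathbf 1\{|U|\le\bar\mu+\sqrt{\bar\mu}\}}{\varphi(U)}.$$

By the central limit theorem, the expectation tends to $2(\bar\mu+\sqrt{\bar\mu})$. The bound thus tends to the left side of (12), contradicting (13). ∎

**Proof of Corollary 1.** Use Theorem 2 with $\kappa=1/4$, taking $M_0$ large and $\epsilon_0$ small. If $n\ge Cn_0$, then

$$q\le\Delta+R+C\sigma\sqrt t\le2\epsilon/5,$$

and part (a) gives the upper bound.

For the lower bound, set $\Delta=0$ and consider $R+\sigma G_\delta$ as a function of $n\ge3c$. It starts above $1/6$, decreases to zero, and falls by at most a factor of two at each step. Choose $n$ for which it lies in $(2\epsilon,4\epsilon]$. Then $2\epsilon<q\le C\epsilon$. Part (b) excludes accuracy $\epsilon$ with this many samples, and hence with fewer.

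For this $n$, the inequality $R\le4\epsilon$ gives $n/c\ge1/(8\epsilon)$. Substituting back gives

$$n\ge\frac c{8\epsilon}\ln\frac{K^2L^2}{8\epsilon}.$$

The inequality $\sigma G_\delta\le4\epsilon$ gives $n\ge M^2t/(C\epsilon^2)$. Hence $n\ge n_0/C$. ∎

**Proof of Corollary 2.** Sufficiency follows from Theorem 1. Conversely, uniform consistency gives accuracy $\epsilon$ at confidence $3/4$, for every small $\epsilon$ and all large $n$. Corollary 1 then forces $(c\ln(eKL)+M^2)/n\le C\epsilon$.

It also follows that $\Delta<2\epsilon$. Otherwise, apply Theorem 2(b) with $\kappa=1/4$, misspecification $2\epsilon$, and a sample size $n'\ge n$ so large that $q\le3\epsilon$. Since $q\ge2\epsilon$, accuracy $\epsilon$ would be impossible even with $n'$ samples. Letting $\epsilon\to0$ proves (3). ∎

**Proof of Proposition 1.** Use Lemma 6 with $\mathcal V=\{0\}$ and $\bar v=n^{-1/2}$. Here $a'=0$, $\sigma=o(R)$ and $nR\to\infty$.

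Take a member of $\mathcal F_{-1,0}$, with parameter $\theta$. Under it, both $\ell^X_\theta$ and $\ell^Y_\theta$ have mean

$$\psi(a|\hat r_0(1)|)+O(1/n)=R+o(R),$$

and both are bounded by $O(\sqrt R)$. By Chebyshev's inequality, $\hat\ell^X$ and $\hat\ell^Y$ are at least $R-o_P(R)$, uniformly over the family. Property 3 transfers this statement to $Q_0^n$.

Let $\ell_0$ be the conditional log-density of $Q_0$. Apply Lemma 3 to $\ell^{XY}_\theta-\ell_0$. Under $Q_0^n$, it gives

$$\hat\ell^{XY}\le P_n\ell_0+\rho+O_P(1/n)=I_0+R+o_P(R).$$

Hence $I_n\le I_0-R+o_P(R)$ under $Q_0^n$.

By property 3, the event $\{I_n\le I_0-(1-\kappa/2)R\}$ has probability tending to one on average over $\mathcal F_{+1,0}$. The same therefore holds for some sequence of its members. These have $I=I_0+R+o(R)$, and $R\sim q$. ∎
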